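\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[noadjust]{cite}

\newcommand{\rSHF}{\mbox{$\mathsf{SHF}^\circ$}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Complexity of Hierarchical Recovery for Signed Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical compressive sensing, a signal of dimension $n$ is reconstructed from its projections along the $m$ rows of a hash family.
If the family separates each column from any $b$ others, and $b \geq t$, the projections determine every $t$-sparse signal.
Nonnegative signals are then easy to recover, but the method of Colbourn, Horsley, and Syrotiuk for signed signals needs further separations.
We determine, up to a constant factor, how large $b$ must be for polynomial time recovery without them, assuming the randomized Exponential Time Hypothesis.
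Linear programming succeeds when $b > 2t\ln m$.
Under the hypothesis, there is a constant $c>0$ for which no polynomial time algorithm succeeds on all families with $b \geq \max(t, ct\ln m)$, even without noise and for signals with entries in $\{0,\pm1\}$.
Unconditionally, quasi-polynomial time suffices for every $b \geq t$.
The same statements hold for the recovery of sparse real vectors from measurements by a $b$-disjunct matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

A vector $x \in \mathbb{R}^n$ is \emph{$t$-sparse} if it has no more than $t$ nonzero entries.
Compressive sensing asks two things of a measurement matrix $B$ with few rows.
The sample $Bx$ should determine each $t$-sparse signal $x$, and an efficient algorithm should find $x$ from the sample.
For arbitrary matrices, finding a sparsest solution is NP-hard \cite{Natarajan}.
It is therefore important to know which of the conditions that guarantee uniqueness also guarantee an efficient algorithm.

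Colbourn, Horsley, and McLean \cite{CHM} build large measurement matrices by substituting columns of small ingredient matrices into a hash family.
They show that uniqueness passes from the ingredients to the large matrix when the family is $\{1,t\}$-separating.
Colbourn, Horsley, and Syrotiuk \cite{CHS} then show how to combine recovery algorithms for the ingredients.
For nonnegative signals their method needs only $\{1,t\}$-separation.
For signed signals it needs $\{\tau,t+1-\tau\}$-separation for every $1 \leq \tau \leq t$.
The additional separations play no part in uniqueness, so one may hope that a better algorithm could do without them.

In this paper we show how far that hope can be realized.
Suppose that a hash family with $m$ rows and $n$ columns is given as input, that it is known only to be $\{1,b\}$-separating for some $b \geq t$, and that there is no noise.
\begin{itemize}
\item If $b > 2t\ln m$, signed $t$-sparse signals can be recovered in polynomial time (Theorem \ref{thm:poly}).
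\item For every $b \geq t$, they can be recovered in quasi-polynomial time (Theorem \ref{thm:quasi}).
\item If the randomized Exponential Time Hypothesis holds, no algorithm recovers them in time $n^{O((\log n)^\gamma)}$ with $\gamma<1/4$, even when $b \geq ct\ln m$ for a certain absolute constant $c>0$ (Theorem \ref{thm:main}).
\end{itemize}
The last statement is the main result.
Under its hypothesis, the separation needed for efficient recovery exceeds that needed for uniqueness by a factor of order $\log m$, in the worst case over hash families.
In particular, increasing the separation by any constant factor is not enough.

These questions can equally be asked of the disjunct matrices used in group testing \cite{KS}.
Such matrices have been proposed for compressive sensing \cite{STM} and as parity-check matrices of codes over the reals \cite{WR}; in \cite{WR} an efficient decoder is given for a special class.
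Polynomial time recovery is also known for binary matrices whose columns have small overlaps \cite{LV} or expand well \cite{Berinde}.
The number of sparse solutions beyond the range of uniqueness is studied in \cite{AGNR}.
For signed signals and arbitrary $t$-disjunct matrices, we know of no earlier quasi-polynomial algorithm and no earlier hardness result.
Theorem \ref{thm:poly} is a short consequence of classical arguments, and is included because Theorem \ref{thm:main} matches it.
Earlier techniques are credited where they are used.

Section \ref{sec:hf} defines the recovery problem and relates it to disjunct matrices.
Section \ref{sec:alg} gives the two algorithms.
Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusion} lists what remains open.

\section{Hash Families and Disjunct Matrices}\label{sec:hf}

\subsection{Column Replacement and the Recovery Problem}

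Let $P=(p_{ij})$ be an $m \times n$ array whose $i$th row has entries in $\{\circ,1,\dots,k_i\}$, and put $\mathbf{k}=(k_1,\dots,k_m)$.
We assume throughout that $m \geq 2$ and $n > b \geq t \geq 1$.
In the notation of \cite{CHS}, $P$ is an \rSHF$(m;n,\mathbf{k},\{1,b^\circ\})$ if, for every column $j$ and every set $C$ of at most $b$ other columns, some row $i$ has $p_{ij} \neq \circ$ and $p_{ij} \neq p_{il}$ for all $l \in C$.

Given ingredient matrices $A^i$ with $k_i$ columns, \emph{column replacement} substitutes column $p_{ij}$ of $A^i$ for the entry $p_{ij}$, and a zero column for $\circ$.
Sampling $x$ with the resulting matrix $B$ amounts to applying each $A^i$ to the \emph{projection} of $x$ along row $i$, whose entry at symbol $\sigma$ is $\sum_{j: p_{ij}=\sigma} x_j$.
Projections of a $t$-sparse signal are $t$-sparse, so the recovery algorithms of the ingredients return them.

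The \emph{incidence matrix} $M$ of $P$ has a row for each pair $(i,\sigma)$ with $\sigma \neq \circ$, with a one in column $j$ when $p_{ij}=\sigma$ and a zero otherwise.
Together the projections form the vector $Mx$.
We regard a row of $M$ as a set of columns.
The separation property says exactly that $M$ is \emph{$b$-disjunct}: for every column $j$ and every set $C$ of at most $b$ other columns, some row contains $j$ and misses $C$.
Each column lies in at most $m$ rows of $M$.

Conversely, replacing the zeros of a $b$-disjunct matrix $M$ by $\circ$ gives a hash family with all $k_i=1$.
With the ingredients $A^i=(1)$, column replacement returns $B=M$.

\medskip\noindent
\textbf{The recovery problem.}
Given $t$, an \rSHF$(m;n,\mathbf{k},\{1,b^\circ\})$ with incidence matrix $M$, and a rational vector $y=Mx$ for some $t$-sparse $x$, find $x$.
\medskip

The separation property is promised, and need not be verified.
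When $x$ is nonnegative, its support consists of the columns that lie in no row with measurement zero \cite[Theorem 5]{CHS}.
Fig.~\ref{fig:cancel} shows how this rule fails for a signed signal.

\begin{figure}[h]
\[
P=\begin{bmatrix}1&1&2&2\\1&2&1&2\\1&2&2&1\end{bmatrix}
\qquad x=(1,-1,0,0)
\qquad \text{projections: } (0,0),\ (1,-1),\ (1,-1)
\]
\caption{A $\{1,2\}$-separating hash family and a $2$-sparse signal for which every column lies in a class with sum zero.\label{fig:cancel}}
\end{figure}

\subsection{Two Consequences of Separation}

The first lemma is a quantitative form of the uniqueness theorem of \cite{CHM}.

\begin{lemma}\label{lem:cond}
Suppose that $M$ is $t$-disjunct and $v$ is $2t$-sparse.
Then $\|Mv\|_\infty \leq \|v\|_1 \leq 5t^2\|Mv\|_\infty$.
\end{lemma}

\begin{IEEEproof}
The first inequality is immediate.
Put $\rho=\|Mv\|_\infty$.
Negating $v$ if necessary, assume that it has at most $t$ negative entries.
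Each positive entry lies in a row with no negative entry, and so is at most $\rho$.
The positive entries thus sum to at most $2t\rho$.
Any row through a negative entry now shows that its magnitude is at most $(2t+1)\rho$.
Hence $\|v\|_1 \leq 2t\rho+t(2t+1)\rho \leq 5t^2\rho$.
\end{IEEEproof}

\medskip
The second rests on the logarithmic ratio between integral and fractional covers \cite{Lovasz}.

\begin{lemma}\label{lem:frac}
Suppose that $M$ is the incidence matrix of an \rSHF$(m;n,\mathbf{k},\{1,b^\circ\})$.
Then a rational matrix $Y$ can be found in polynomial time for which $YM=I+\Delta$, with every entry of $\Delta$ in $[0,\eta]$, where $\eta=(\ln m)/b$.
\end{lemma}

\begin{IEEEproof}
Fix a column $j$ and a probability distribution on the other columns.
Suppose that every row through $j$ has mass greater than $\eta$.
Then $b$ independent samples miss a given such row with probability less than $e^{-\eta b}=1/m$.
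So some set of at most $b$ other columns meets every row through $j$, a contradiction.

By the minimax theorem, there is a distribution on the rows through $j$ under which each other column appears with probability at most $\eta$.
Linear programming finds a distribution that minimizes the largest of these probabilities.
Take it as row $j$ of $Y$.
\end{IEEEproof}

\section{Algorithms for Recovery}\label{sec:alg}

\subsection{Signal Recovery: Polynomial Time}

Recall that every $t$-sparse $x$ is the unique minimizer of $\|z\|_1$ subject to $Mz=Mx$ if and only if $M$ meets the \emph{$(\ell_1,t)$-null space condition}: any $t$ entries of a nonzero null vector carry less than half of its $\ell_1$-norm (see \cite[Lemma 2]{CHS}).
An approximate left inverse is a standard certificate for this condition \cite{DH,JN}.

\begin{theorem}\label{thm:poly}
Suppose that $M$ is the incidence matrix of an \rSHF$(m;n,\mathbf{k},\{1,b^\circ\})$ with $b>2t\ln m$.
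Then $M$ meets the $(\ell_1,t)$-null space condition, and so linear programming solves the recovery problem.
\end{theorem}

\begin{IEEEproof}
If $Mv=0$ then $v=-\Delta v$, so $|v_j| \leq \eta\|v\|_1$ for every $j$.
Moreover $t\eta<1/2$.
\end{IEEEproof}

\medskip
For $\ell_1$-minimization, an elementary example shows that the logarithm is needed.
Let $4$ divide $t$, and let $\ell \geq \log_2 t$ be an integer.
Form a vector $v$ with $t/2$ \emph{large} entries of each of the values $\pm\ell$, and $t\ell/2$ \emph{small} entries of each of the values $\pm1$.
Divide the small entries of each sign into $t/4$ blocks of size $2\ell$.
Take as rows all pairs of small entries of opposite signs, and all sets made up of one large entry and $\ell$ entries from one block of the opposite sign.

Then $v$ is a null vector with half of its norm on $t$ entries.
Meeting all rows through a small entry takes $t\ell/2$ other columns, and through a large entry it takes $(\ell+1)t/4$.
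The number of rows is $m \leq t^24^\ell \leq 16^\ell$.
So the matrix is $b$-disjunct with $b=t\ell/4 \geq (t\ln m)/12$, and fails the null space condition.

\subsection{Signal Recovery: Quasi-Polynomial Time}

For smaller $b$, the error $\Delta x$ in the estimate $Yy=x+\Delta x$ can be too large to ignore.
It can, however, be approximated from a short sample of the coordinates of $x$, and we can try all such samples.
This is Maurey's empirical method \cite{Pisier}; see \cite{Barman} for other algorithmic uses.

\begin{theorem}\label{thm:quasi}
Suppose that $b \geq t$.
Then the recovery problem can be solved deterministically in time $n^{O((\log m)^2\log n\log 2t)}$ times a polynomial in the length of the input.
\end{theorem}

\begin{IEEEproof}
Take $Y$ and $\Delta$ from Lemma \ref{lem:frac}, and let $s$ be the least integer exceeding $288(\ln m)^2\ln 2n$.

We first describe a \emph{step}.
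It takes a vector $u$ and a number $R \geq \|x-u\|_1$, and lists $(2n+1)^s$ vectors, each $t$-sparse, one of which is within $\ell_1$-distance $R/2$ of $x$.
The vector $v=x-u$ is the mean of a random vector with values in $\{0,\pm Re_1,\dots,\pm Re_n\}$.
Let $\hat v$ be the average of $s$ independent copies.
By Hoeffding's inequality, and because $t\eta \leq \ln m$,
\[
\Pr\Big[\|\Delta(v-\hat v)\|_\infty>\frac{R}{12t}\Big] \leq 2n\exp\Big(-\frac{s}{288t^2\eta^2}\Big)<1 .
\]
For each of the $(2n+1)^s$ possible samples, compute
\[
u+Y(y-Mu)-\Delta\hat v=x+\Delta(v-\hat v),
\]
round its entries to the nearest multiples of $\tau=R/(6t)$, and keep $t$ entries of largest magnitude.
For some sample, all rounded entries are within $\tau$ of those of $x$.
If a coordinate $j$ in the support of $x$ is then dropped, a coordinate outside the support is kept, and so $|x_j| \leq 2\tau$.
The total error is at most $3t\tau=R/2$, as required.

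A \emph{round} starts from $u$ and $R$ and performs $\lceil\log_2 10t^2\rceil$ levels of steps.
Each level treats every vector listed at the previous level, and halves the radius.
Some vector in the final list is within $R/(10t^2)$ of $x$.
Select a vector $u'$ in that list that minimizes $\|y-Mu'\|_\infty$.
The two inequalities of Lemma \ref{lem:cond} give $\|x-u'\|_1 \leq R/2$.
The next round starts from $u'$ and $R/2$ alone.

Begin with $u=0$ and $R=5t^2\|y\|_\infty$.
Before each round, test whether $Mz=y$ has a solution supported within the support of $u$.
Such a solution equals $x$, by Lemma \ref{lem:cond}.
The test succeeds once $R$ is smaller than every nonzero $|x_j|$.
By Cramer's rule this takes polynomially many rounds, and the rounding keeps all numbers of polynomial length.
\end{IEEEproof}

\section{A Lower Bound for Recovery}\label{sec:lower}

The \emph{randomized Exponential Time Hypothesis} asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

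\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property.
Suppose that the randomized Exponential Time Hypothesis holds, that $0<\epsilon \leq 1$, and that $0 \leq \gamma<1/4$.
Then no bounded-error randomized algorithm running in time $n^{O((\log n)^\gamma)}$ solves all instances of the recovery problem with
\[
b \geq \max(t,\,ct\ln m).
\]
This remains true when $m \leq n^\epsilon$, every $k_i$ is $1$, and all entries of $x$ and $y$ lie in $\{0,\pm1\}$.
\end{theorem}

\medskip
The proof has four parts.
We first encode the unique solution of a formula as a subspace $V$ over a finite field, with $V=V^\perp$.
Up to repetitions and signs, the signal is the indicator of the pairs of points of $V$.
We next show that when two small sets of points contain many orthogonal pairs, a few subspaces account for almost all of them.
We then give random linear equations for the signal that can be written down without knowing $V$, and use this structure to show that they can avoid any $b$ columns.
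Finally we turn the equations into rows of a binary matrix.

\subsection{Encoding a Solution as a Subspace}\label{sec:encode}

Let $\F$ be the field of prime order $q$.
Write vectors of $\F^{2r}$ as $(u;w)$ with $u,w \in \F^r$, and define orthogonality by the nondegenerate alternating form
\[
\langle (u;w),(v;z)\rangle=u\cdot z-w\cdot v .
\]
A \emph{point} is a subspace of dimension one, and we identify a subspace with its set of points.
A subspace of dimension $i$ has $\theta_i=(q^i-1)/(q-1)$ points.
Put $\theta=\theta_r$.
Then $\theta_{i+1}=q\theta_i+1$ and $q^{r-1} \leq \theta \leq 2q^{r-1}$.

A point spanned by a vector $(0;w)$ is \emph{vertical}.
The other points fall into $\theta$ \emph{fibers}, each of size $q^r$, according to the span of $u$.
The \emph{graph} of an $r \times r$ matrix $W$ is $\Gr(W)=\{(u;Wu):u \in \F^r\}$.
It has one point in each fiber, and $\Gr(W)^\perp=\Gr(W^T)$.
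If an $r$-dimensional subspace $S$ is not a graph, then neither is $S^\perp$, and $S^\perp$ meets at most $\theta_{r-1} \leq \theta/q$ fibers.

We reduce from the following problem.
Let $g$ be a positive integer and $d=8g^4$.
Divide the rows of a $d \times g$ array into groups of eight.
A \emph{node} is the set of eight cells in one group and one column, so there are $g^5$ nodes.
A \emph{conflict system} of order $g$ is a list of at most $g^6$ ordered pairs of cells, called \emph{conflicts}, that includes all pairs of distinct cells in the same node.
A \emph{solution} is a matrix $X \in \F^{d \times g}$ in which each node sums to $1$ and the two entries of each conflict have product $0$.
Thus a solution selects exactly one cell in each node.

A 3-CNF formula with $N$ variables and $O(N)$ clauses gives, for large $N$, a conflict system with $g^5=O(N)$ whose solutions correspond bijectively to the satisfying assignments.
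Use a node for each variable, with a cell for each truth value, and a node for each clause, with a cell for each assignment to its variables that satisfies it.
Let a clause cell conflict with the variable cells that contradict it.
Give each spare node one usable cell, and let every unused cell conflict with itself.

The next lemma checks all conflicts by polynomial identities.
Checking a matrix of variables through linear combinations of its columns and auxiliary products follows \cite{AW,GLRSW}.

\begin{lemma}\label{lem:encode}
Given a conflict system of order $g$, put $r=6d$.
A list of polynomials of degree at most $3$ on $\F^{2r}\times\F^{2r}$, including $\langle\cdot,\cdot\rangle$, can be constructed in polynomial time so that the following holds.
If the system has exactly one solution, then there is exactly one matrix $W$ for which all the polynomials vanish on $\Gr(W)\times\Gr(W^T)$.
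This $W$ is symmetric and contains the solution as a submatrix in a fixed position.
\end{lemma}

\begin{IEEEproof}
Sort the conflicts by their ordered pair of columns, and split each class into \emph{batches} of at most $d$ conflicts.
There are at most $g^2+g^6/d \leq 2g^2$ batches.
Write the $l$th conflict of batch $e$ as $((i_{el},\alpha_e),(j_{el},\beta_e))$.
Assign a different index in $\{1,\dots,d\}$ to each triple $(e,\alpha,\beta)$ with $1 \leq \alpha,\beta \leq g$; there are at most $2g^4$ triples.

Write a vector of $\F^{2r}$ in blocks of length $d$ as
\[
h=(u_1,u_2,u_3,v_1,v_2,v_3;\ z_1,z_2,z_3,w_1,w_2,w_3),
\]
and write a second vector $h'$ with primes.
Impose $\langle h,h'\rangle=0$, the equations below, and the same equations with $h$ and $h'$ exchanged.
\begin{itemize}
\item[(a)] $u_i\cdot z'_j=w_i\cdot v'_j$ for $(i,j) \in \{(1,1),(2,2),(3,3),(1,2)\}$.
\item[(b)] All entries of $z'_1$ after the first $g$ are zero, and so are the entries of $z'_3$ at unassigned indices.
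\item[(c)] The sum of $w_1$ over each group of eight rows equals the sum of the first $g$ entries of $u_1$.
\item[(d)] For each batch $e$,
$\sum_l (v'_3)_l(w_1)_{i_{el}}(w_2)_{j_{el}}=\sum_{\alpha,\beta \leq g}(z'_3)_{(e,\alpha,\beta)}(u_1)_\alpha(u_2)_\beta$.
\item[(e)] For each batch $e$, $(z'_3)_{(e,\alpha_e,\beta_e)}=0$.
\end{itemize}

Suppose that these hold on $\Gr(W)\times\Gr(W^T)$, where the first halves of $h$ and $h'$ vary freely.
By (a) with $i=j$, the block $w_i$ vanishes whenever $u_i$ does.
So $w_i=D_iu_i$ for some matrix $D_i$, and then $z'_i=D_i^Tv'_i$.
The remaining case of (a) gives $D_1=D_2$.
By (b), $D_1$ is a $d \times g$ matrix $X$ followed by zero columns, and the unassigned columns of $D_3$ are zero.
By (c), each node of $X$ sums to $1$.
Comparing coefficients in (d), the entry of $D_3$ in row $l$ and column $(e,\alpha,\beta)$ is $X_{i_{el}\alpha}X_{j_{el}\beta}$, or zero if batch $e$ has fewer than $l$ conflicts.
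Now (e) says that $X$ respects every conflict.

So $X$ is the solution, and it determines $D=\operatorname{diag}(D_1,D_2,D_3)$.
In the same way, the exchanged equations give $z_i=D_i^Tv_i$.
Hence $W=\left[\begin{smallmatrix}0&D^T\\ D&0\end{smallmatrix}\right]$.
Conversely, substitution shows that this symmetric matrix satisfies all the equations.
\end{IEEEproof}

\medskip
An ordered pair of points $(h,h')$ is \emph{admissible} if all the polynomials vanish on $h \times h'$.
Admissible pairs are orthogonal.
When the solution is unique, put $V=\Gr(W)$.
Then $V=V^\perp$, and all pairs in $V \times V$ are admissible.
If $S \neq V$ is a graph, one of the polynomials is not identically zero on $S \times S^\perp$, and so has at most $3q^{2r-1}$ zeros there by the Schwartz--Zippel lemma.
Therefore
\begin{equation}\label{eq:gap}
S \times S^\perp \text{ contains } O(\theta^2/q) \text{ admissible pairs, for each graph } S \neq V .
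\end{equation}

\subsection{Sets with Many Orthogonal Pairs}

The following is a linearity test with small agreement over a large field.
It is in the spirit of the low-degree tests of \cite{RS,AS}; we prove the form that we need.
The \emph{density} of a subset of $\F^r$ is its size divided by $q^r$.

\begin{lemma}\label{lem:linear}
Let $0<\delta \leq 1$ and $q \geq 64r\delta^{-5}$.
Suppose that $\Gamma \subseteq \F^r\times\F^r$ is a nonempty bipartite graph in which the neighborhood of each non-isolated vertex has density at least $\delta$.
Further suppose that $\phi,\psi:\F^r \to \F^r$ satisfy $\phi(u)\cdot v=u\cdot\psi(v)$ on every edge $(u,v)$.
Then for some matrix $W$, at least $\delta^3q^{2r}/4$ edges $(u,v)$ have $\phi(u)=Wu$ and $\psi(v)=W^Tv$.
\end{lemma}

\begin{IEEEproof}
We twice use this fact: among $\ell \geq 2/\alpha$ sets of density at least $\alpha$, some two meet in density at least $\alpha^2/2$.
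Indeed, the number $\xi$ of sets containing a random element has $\mathbb{E}[\xi(\xi-1)] \geq \ell\alpha(\ell\alpha-1) \geq \ell^2\alpha^2/2$.

Put $\rho=\delta^2/2$ and $Q(u,w)=\{v:w\cdot v=u\cdot\psi(v)\}$.
Call $w$ a \emph{candidate} at $u$ if $Q(u,w)$ has density at least $\rho$, and say that it \emph{covers} the members of $Q(u,w)$.
For $w \neq w'$, the set $Q(u,w)\cap Q(u,w')$ lies in a hyperplane, and so has density at most $1/q<\rho^2/2$.
Hence there are fewer than $2/\rho$ candidates at $u$, and the vectors covered by two of them have density at most $2/(\rho^2q)$.
The non-isolated right vertices have density at least $\delta$.
So one of them, $v_0$, is covered twice for at most a fraction $8/(\delta^5q)$ of all $u$.
Let $w(u)$ be the candidate at $u$ covering $v_0$ if there is exactly one, and $0$ otherwise.

On average over $v$, the common neighborhood of $v$ and $v_0$ has density at least $\delta^2$.
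Thus the set $T$ of those $v$ for which it has density at least $\rho$ itself has density at least $\rho$.
Fix $v \in T$, and choose $u,u' \in \F^r$ uniformly and independently.
The vectors $u+\tau u'$, for $\tau \in \F$, are uniform and pairwise independent.
By Chebyshev's inequality, except with probability at most $4/(\rho q)$, at least $\rho q/2 \geq 2/\delta$ values of $\tau$ give common neighbors of $v$ and $v_0$.
Two of these values then give vertices $u_1,u_2$ whose common neighborhood has density at least $\rho$.

Write $u=\mu u_1+(1-\mu)u_2$.
The set $Q(u,\mu\phi(u_1)+(1-\mu)\phi(u_2))$ contains all common neighbors of $u_1$ and $u_2$.
So a single candidate at $u$ covers both $v$ and $v_0$.
It follows that, for each $v \in T$,
\[
\Pr_u[\,w(u)\cdot v \neq u\cdot\psi(v)\,] \leq \frac{16}{\delta^5q} \leq \frac{1}{2(r+1)} .
\]

Now suppose that $\sum_i\mu_iv_i=0$ for at most $r+1$ members $v_i$ of $T$.
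Then $u\cdot\sum_i\mu_i\psi(v_i)=0$ for at least half of all $u$, and so $\sum_i\mu_i\psi(v_i)=0$.
Choosing within $T$ a basis of its span, we obtain $W$ with $\psi(v)=W^Tv$ on $T$.
At least $\rho\delta q^{2r}$ edges $(u,v)$ have $v \in T$, and each satisfies $(\phi(u)-Wu)\cdot v=0$.
At most $q^{2r-1}$ of them have $\phi(u) \neq Wu$, and $\rho\delta-1/q \geq \delta^3/4$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:structure}
There is an absolute constant $A_0$ with the following property.
Suppose that $K \geq 2$, that $q \geq rK^{A_0}$, and that $H_1$ and $H_2$ are sets of at most $K\theta$ points.
Then there are at most $K^{A_0}$ subspaces $S$ of dimension $r$ for which the sets $S \times S^\perp$ together contain all but at most $\theta^2/K$ of the orthogonal pairs in $H_1 \times H_2$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma_0$ be any set of at least $\theta^2/K$ orthogonal pairs in $H_1 \times H_2$.
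It suffices to find $S$ for which $S \times S^\perp$ contains $K^{-O(1)}\theta^2$ of them, because we can then remove these pairs and repeat.

Apply a uniformly random invertible linear map to $H_1$, and the inverse of its adjoint to $H_2$.
Orthogonality is preserved, and the second map is also uniform.
A given point becomes vertical with probability at most $q^{-r} \leq 1/8$.
Two given points of $H_i$ land in the same fiber with probability at most $q^r/(\theta_{2r}-1) \leq 2/\theta$.
By Markov's inequality, with probability at least $1/2$ both points of a given pair are non-vertical and share their fibers with fewer than $16K$ other points of their respective sets.
Now keep one random point of $H_i$ in each fiber that it meets, for $i=1,2$.
For some outcome, at least $|\Gamma_0|/(2(17K)^2)$ pairs of $\Gamma_0$ survive.

Define $\phi$ and $\psi$ so that the nonzero vectors on the kept points of $H_1$ and $H_2$ have the forms $(u;\phi(u))$ and $(v;\psi(v))$, and extend them arbitrarily.
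Each surviving pair gives $(q-1)^2$ edges $(u,v)$ with $\phi(u)\cdot v=u\cdot\psi(v)$.
In all there are at least $3\delta q^{2r}$ edges, where $\delta=K^{-O(1)}$.
Repeatedly delete the edges at any vertex of degree less than $\delta q^r$.
At most $2\delta q^{2r}$ edges are lost, so Lemma \ref{lem:linear} applies to what remains when $A_0$ is large enough.
It places at least $\delta^3\theta^2/4$ surviving pairs in $\Gr(W)\times\Gr(W)^\perp$.
Undoing the two maps gives $S$.
\end{IEEEproof}

\subsection{Equations that Avoid Prescribed Pairs}\label{sec:equations}

From now on $q$ is a prime between $r^A$ and $2r^A$, where $A$ is a sufficiently large absolute constant, and
\[
L=\lceil r\ln q\rceil .
\]
We let $r$ grow; all implied constants are absolute.
Assume that the conflict system has a unique solution.
For a set $S$ of points, let $\one_S$ be its indicator, as a real vector indexed by all points.
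Put $\chi=\one_V$.

If $\dim S=r$ and $U$ is any subspace, then $U^\perp\cap S^\perp=(U+S)^\perp$, and so
\begin{equation}\label{eq:dim}
\dim(U^\perp\cap S^\perp)=\dim(U\cap S)+r-\dim U .
\end{equation}
With $S=V=V^\perp$, this yields linear equations for $\chi$ that do not depend on $V$.
They are instances of Poisson summation, which also underlies the Dirac comb examples of \cite{DS}.

Fix an admissible pair $(p_1,p_2)$.
Choose uniformly and independently a fiber $\Phi$ and three subspaces $U_1,U_2,U_3$ of dimension $r-1$, subject only to $p_1 \notin U_1$ and $p_2 \notin U_2$.
Define
\[
a_i=\one_{(U_i+p_i)^\perp}-\one_{U_i+p_i}+\one_{\{p_i\}}\quad(i=1,2),
\qquad
o_i=\one_{U_i^\perp}-q\one_{U_i}\quad(i=1,2,3).
\]
By (\ref{eq:dim}), $a_i\cdot\chi=\chi(p_i)$ and $o_i\cdot\chi=1$.
Also $\one_\Phi\cdot\chi=1$, because $V$ is a graph.
Next define the sets of points
\begin{align*}
J_1&=\big((U_1+p_1)\setminus\{p_1\}\big)\cup U_3\cup(U_1^\perp\cap U_3^\perp),
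&\Lambda_1&=U_1^\perp\cup U_3^\perp\cup J_1,\\
J_2&=\big((U_2+p_2)\setminus\{p_2\}\big)\cup(U_2^\perp\cap\Phi),
&\Lambda_2&=U_2^\perp\cup\Phi\cup J_2 .
\end{align*}
Choose $\lambda \in \{0,1\}$ uniformly.
For $i=1,2$, let $f_i$ have independent uniform entries from $\{-2,\dots,2\}$ on $\Lambda_i$, and zeros elsewhere.
Form the integer array, indexed by ordered pairs of points,
\begin{equation}\label{eq:Z}
Z=\lambda\,o_1\otimes o_2-a_1\otimes a_2+f_1\otimes(o_2-\one_\Phi)+(o_1-o_3)\otimes f_2 .
\end{equation}
It is generated without knowledge of $V$, and for every outcome
\begin{equation}\label{eq:valid}
\big(\one_{\{(p_1,p_2)\}}+Z\big)\cdot(\chi\otimes\chi)=\lambda .
\end{equation}
The random vectors $f_i$ play the part of the partition systems in the hardness proofs for set cover \cite{LY,Feige}.

We record some estimates.
A uniform subspace of dimension $r+1$ contains a given point with probability at most $q^{1-r}$, and two given points with probability at most $q^{2-2r}$.
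The conditions $p_i \notin U_i$ at most double any probability.
The subspace $U_i+p_i$ contains a given point other than $p_i$ with probability $\theta_{r-1}/\theta_{2r-1} \leq q^{-r}$, and $U_3$ contains a given point with probability at most $q^{-r}$.
So for every point $h$,
\begin{equation}\label{eq:prob}
\Pr[h \in \Lambda_i]=O(1/\theta),\qquad \Pr[h \in J_i]=O(1/(q\theta)).
\end{equation}
Let $\omega_i$ equal $q+1$ on $J_i$, equal $1$ on $\Lambda_i\setminus J_i$, and vanish elsewhere.
Then $\omega_1$ and $\omega_2$ are independent, and
\begin{equation}\label{eq:size}
|Z(h,h')| \leq 6\,\omega_1(h)\,\omega_2(h'),\qquad \mathbb{E}\,\omega_i(h)=O(1/\theta).
\end{equation}

\begin{lemma}\label{lem:avoid}
Suppose that the admissible pairs $\pi$ are given weights $\beta(\pi) \geq 0$ with sum at most $2L\theta^2$.
Then with probability at least $e^{-O(L)}$, the array $Z$ vanishes at $(p_1,p_2)$ and at every pair of weight at least $1/4$, and $\sum_\pi\beta(\pi)|Z(\pi)|=O(L)$.
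\end{lemma}

\begin{IEEEproof}
We show that for most choices of the subspaces and the fiber, only $O(L)$ of the prescribed pairs can lie in the support of $Z$, and suitable values of $\lambda$, $f_1$, and $f_2$ cancel them all.

Let $\mathcal B$ consist of $(p_1,p_2)$, the pairs of weight at least $1/4$, and all of $V \times V$.
Its members are admissible, and $|\mathcal B| \leq 10L\theta^2$.
For $i=1,2$, let $H_i$ be the set of points that occur in position $i$ in at least $\theta/L^2$ members of $\mathcal B$.
Then $V \subseteq H_i$ and $|H_i| \leq K\theta$, where $K=10L^3$.
For large $r$ we have $K \leq r^7$.
So Lemma \ref{lem:structure} applies when $A$ is large enough.
Let $\mathcal S$ be the set of subspaces it provides, together with $V$.
By the choice of $A$, we also have $|\mathcal S|^2/q=o(1)$.

Call a pair $(h,h') \in \mathcal B\cap(H_1 \times H_2)$ \emph{ordinary} if $h$ lies in exactly one member $S$ of $\mathcal S$, if $h' \in S^\perp$, and if $S$ is either $V$ or not a graph.
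Call the other pairs of $\mathcal B\cap(H_1 \times H_2)$ \emph{exceptional}.
Two members of $\mathcal S$ share at most $\theta/q$ points.
By Lemma \ref{lem:structure} and (\ref{eq:gap}), the number of exceptional pairs is at most
\[
\theta^2/K+|\mathcal S|^2\theta^2/q+O(|\mathcal S|\theta^2/q)=o(\theta^2).
\]

Call a member $(h,h')$ of $\mathcal B\cap(\Lambda_1\times\Lambda_2)$ an \emph{edge}, with left end $h$ and right end $h'$.
The array $Z$ is zero at all other members of $\mathcal B$.
We claim that, with probability at least $1/2$ over $U_1,U_2,U_3,\Phi$, all of the following hold.
\begin{itemize}
\item[(i)] There are $O(L)$ edges, and $\sum\beta(h,h')\omega_1(h)\omega_2(h')=O(L)$.
\item[(ii)] No edge is exceptional, has its left end in $J_1$, or has its right end in $J_2$.
\item[(iii)] No two edges share a right end outside $H_2$.
\item[(iv)] No two edges, one of which has its right end in $U_2^\perp$, share a left end outside $H_1$.
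\item[(v)] $V$ has exactly one point in $U_1^\perp$. For each $S \in \mathcal S$, the subspace $S^\perp$ has exactly one point in $U_2^\perp$, and it misses $\Phi$ if $S$ is not a graph.
\end{itemize}

By (\ref{eq:prob}), (\ref{eq:size}), and Markov's inequality, (i) holds with probability at least $3/4$.
The expected number of edges violating (ii) is $o(1)+O(L/q)$.

For (iii), there are at most $|\mathcal B|\theta/L^2=O(\theta^3/L)$ ways to choose two members of $\mathcal B$ with a common second point outside $H_2$.
If both are edges and (ii) holds, their two distinct first points lie in $U_1^\perp\cup U_3^\perp$, and their common point lies in $\Lambda_2$.
This has probability $O(\theta^{-3})$, for a total of $O(1/L)$.
The same count handles (iv): for two distinct points, the probability that the first lies in $U_2^\perp$ and the second in $U_2^\perp\cup\Phi$ is $O(\theta^{-2})$.

For (v), equation (\ref{eq:dim}) shows that $S^\perp$ has exactly one point in $U_i^\perp$ unless $S$ meets $U_i$.
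For $i=1,2$ we have $U_i \subseteq J_i$, so this exception has probability $O(1/q)$.
If $S$ is not a graph, $S^\perp$ meets $\Phi$ with probability at most $1/q$.
Thus (v) fails with probability $O(|\mathcal S|/q)$, and the claim follows.

Fix an outcome satisfying (i)--(v), and consider an edge $(h,h')$.
By (ii), $(o_1-o_3)(h)=\pm1$.
Likewise $(o_2-\one_\Phi)(h')$ is $1$ if $h' \in U_2^\perp$ and $-1$ if $h' \in \Phi$, and exactly one of these cases occurs.
Put $Z_0=\lambda\,o_1\otimes o_2-a_1\otimes a_2$.
If $(h,h') \in U_1^\perp \times U_2^\perp$, then $a_1(h),a_2(h') \in \{0,1\}$ and $Z_0(h,h')=\lambda-a_1(h)a_2(h')$.
Otherwise $Z_0(h,h')=0$.
We now choose values in three stages.

\emph{Choice of $\lambda$.}
By (v), exactly one pair of $V \times V$ lies in $U_1^\perp \times U_2^\perp$.
Choose $\lambda$ to make $Z_0$ zero there.
Then $Z_0$ vanishes on every edge in $V \times V$.

\emph{Choice of $f_1$.}
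Set $f_2=0$ on $H_2$.
Suppose that $(h,h')$ is an edge with $h \notin V$ and $h' \in H_2\cap U_2^\perp$.
Then it is the only edge from $h$ to $H_2$.
For $h \notin H_1$ this follows from (iv).
For $h \in H_1$, all edges from $h$ to $H_2$ are ordinary, so they end in $S^\perp$, where $S$ is the member of $\mathcal S$ containing $h$.
This $S$ is not $V$, and hence not a graph, so by (v) $S^\perp$ has just one point in $U_2^\perp\cup\Phi$.
For each such edge set $f_1(h)=-Z_0(h,h')$, and set $f_1=0$ at all other left ends.

Now $Z$ vanishes on every edge $(h,h')$ with $h' \in H_2$.
Indeed, if $h \in V$ the edge is ordinary, so it lies in $V \times V$, and both $Z_0(h,h')$ and $f_1(h)$ are zero.
If $h \notin V$ and $h' \in U_2^\perp$, the edge has just been cancelled.
If $h \notin V$ and $h' \in \Phi$, then $Z_0(h,h')=0$, and $f_1(h)=0$ by the uniqueness just proved.

\emph{Choice of $f_2$.}
By (iii), each remaining edge $(h,h')$ is the only edge with right end $h'$.
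The first three terms of (\ref{eq:Z}) contribute an integer of magnitude at most $2$ to it.
Choose $f_2(h')$ to cancel this contribution; no other edge is affected.

We have prescribed $\lambda$ and, by (i), only $O(L)$ entries of $f_1$ and $f_2$.
The random choices agree with them with probability $e^{-O(L)}$.
The bound on $\sum_\pi\beta(\pi)|Z(\pi)|$ follows from (i) and (\ref{eq:size}).
\end{IEEEproof}

\subsection{From Equations to Hash Families}

\begin{lemma}\label{lem:matrix}
Given a conflict system of sufficiently large order, a randomized algorithm produces in time $e^{O(L)}$ an integer $t$, a binary matrix $M_0$, and a vector $y$ with entries in $\{0,\pm1\}$.
If the system has exactly one solution, then $y=M_0x$ for a $t$-sparse vector $x$ with entries in $\{0,\pm1\}$ from which the solution can be read, and $M_0$ is $Lt$-disjunct with probability at least $9/10$.
\end{lemma}

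\begin{IEEEproof}
Put $\kappa=32q^2$ and $t=2\kappa\theta^2$.
Each admissible pair receives $2\kappa$ columns, namely $\kappa$ \emph{positive copies} and $\kappa$ \emph{negative copies}.
The number of columns is $n_0 \leq 2\kappa q^{4r}=e^{O(L)}$.
Let $x$ be $1$ on the positive copies of the pairs in $V \times V$, be $-1$ on their negative copies, and be $0$ elsewhere.
It is $t$-sparse, and it reveals $V$ and hence the solution.

Let column $j$ be a copy of $(p_1,p_2)$ with sign $\sigma$.
Generate a \emph{random row for $j$} as follows.
Draw $Z$ and $\lambda$ as in Section \ref{sec:equations}, and put $\zeta=\sigma(\one_{\{(p_1,p_2)\}}+Z)$.
By (\ref{eq:size}), $|\zeta(\pi)| \leq \kappa/4$ for all $\pi$.
Independently for each admissible $\pi$, include in the row a uniformly random set of $|\zeta(\pi)|$ copies of $\pi$ having the sign of $\zeta(\pi)$.
Because $\chi\otimes\chi$ vanishes on inadmissible pairs, (\ref{eq:valid}) shows that $x$ sums to $\sigma\lambda$ over this row.
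Record $\sigma\lambda$ as its measurement.

Let $C$ be a set of at most $Lt$ columns other than $j$.
Let $\beta(\pi)$ be the number of copies of $\pi$ in $C$, divided by $\kappa$.
These weights sum to at most $2L\theta^2$.
Suppose that $Z$ is as in Lemma \ref{lem:avoid}.
Then the row contains exactly one copy of $(p_1,p_2)$, and this copy is $j$ with probability $1/\kappa$.
Every other pair $\pi$ with $\zeta(\pi) \neq 0$ has $\beta(\pi)<1/4$.
Its copies are drawn one at a time from at least $3\kappa/4$ remaining ones, so they all miss $C$ with probability at least
\[
\big(1-\tfrac43\beta(\pi)\big)^{|Z(\pi)|} \geq e^{-2\beta(\pi)|Z(\pi)|}.
\]
Multiplying these bounds, a random row for $j$ contains $j$ and misses $C$ with probability at least $e^{-O(L)}$.

There are at most $(n_0+1)^{Lt+1}$ choices of $j$ and $C$, and the logarithm of this number is $e^{O(L)}$.
So $e^{O(L)}$ independent random rows for each $j$ handle all choices with probability at least $9/10$.
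\end{IEEEproof}

\medskip
We use two known results to finish.
Calabro, Impagliazzo, Kabanets, and Paturi \cite{CIKP} show that if 3-SAT for formulas with at most one satisfying assignment has a randomized $O(2^{\delta N})$ algorithm for every $\delta>0$, then so does 3-SAT.
The sparsification lemma \cite{IPZ} states that, for every $\delta>0$, a 3-CNF formula on $N$ variables can be written in time $2^{\delta N}N^{O(1)}$ as a disjunction of at most $2^{\delta N}$ 3-CNF formulas on the same variables, each with $O_\delta(N)$ clauses.

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $M_0$, $y$, and $t$ from Lemma \ref{lem:matrix}, let $m_0$ be the number of rows of $M_0$, and put $b=Lt$.
We first pad the instance so that it has few rows.
Let $\alpha=\lceil3/\epsilon\rceil$, and let $\ell$ be a prime with $\max(m_0,\alpha b)<\ell \leq 2\max(m_0,\alpha b)$.
Form the incidence matrix between the $\ell^2$ elements of $\F_\ell^2$ and the graphs of the $\ell^\alpha$ polynomials of degree less than $\alpha$ over $\F_\ell$ \cite{KS}.
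It is $b$-disjunct, because two such polynomials agree in at most $\alpha-1$ places.

Let $M$ be the block diagonal matrix formed from $M_0$ and this matrix, and extend $x$ and $y$ by zeros.
Then $M$ is $b$-disjunct whenever $M_0$ is.
It has $n \geq \ell^\alpha>b$ columns and $m \leq 2\ell^2 \leq n^\epsilon$ rows, and we regard it as a hash family with every $k_i=1$.
For $r$ large in terms of $\epsilon$ we have $\ln m=O(L)$ and $\ln n=O(\alpha L)$, with absolute constants.
Hence $b=Lt \geq \max(t,ct\ln m)$ for an absolute constant $c>0$.

Suppose that the algorithm in the theorem exists.
Given a formula with $N$ variables, $O(N)$ clauses, and at most one satisfying assignment, form its conflict system and then the instance above.
Run the algorithm for its allotted time, and accept only if its output yields a satisfying assignment.
An unsatisfiable formula is never accepted.
A satisfiable one is accepted with probability at least $\frac{9}{10}\cdot\frac23$.

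Because $g^5=O(N)$ and $r=48g^4$, we have $L=O(N^{4/5}\log N)$.
For fixed $\epsilon$, the total time is $2^{O(L^{1+\gamma})}$, which is $2^{o(N)}$ because $\gamma<1/4$.
Sparsification preserves the property of having at most one satisfying assignment.
So all 3-CNF formulas with that property can be decided in randomized time $O(2^{\delta N})$ for every $\delta>0$.
By \cite{CIKP}, this contradicts the hypothesis.
\end{IEEEproof}

\medskip
The symbol $\circ$ is not responsible for the hardness.
Replace it by a second ordinary symbol, and use $2 \times 2$ identity matrices as ingredients.
The family is then $\{1,b\}$-separating in the usual sense.
Because the entries of $x$ sum to zero, the projection along row $i$ is $(y_i,-y_i)$, which the reduction can supply.

\section{Conclusion}\label{sec:conclusion}

The separation that suffices for nonnegative signals in \cite{CHS} also suffices for signed signals if quasi-polynomial time is allowed.
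Under the randomized Exponential Time Hypothesis, it does not suffice for polynomial time.
When $\{1,b\}$-separation is the only guarantee, the least $b$ that ensures polynomial time recovery then has order $t\log m$.
The lower bound concerns algorithms that must handle every such hash family.
It does not prevent fast recovery for particular families, such as the linear ones in \cite{CHS}.

Three gaps remain.
The constant in the threshold lies between $c$ and $2$.
For $b=t$ and $m \leq n$, the exponent of $n$ in the best running time lies between $(\log n)^{1/4-o(1)}$, under the hypothesis, and $O(\log^4 n)$.
Finally, our results do not decide whether some proper subset of the separations $\{\tau,t+1-\tau\}$, other than $\{1,t\}$ alone, permits polynomial time recovery.

\end{document}
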